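# Counting the Atoms: Sharp Support Bounds for Optimal Noise Allocation in Diffusion Training

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noise levels does an optimal diffusion training schedule need? For a well-specified denoiser with $p$ parameters, Ambrogioni et al. (2026) proved that $p(p+1)+1$ suffice. We show that the exact worst-case answer is $p(p+1)/2$. We then remove well-specification, so that the trained parameter and its features may depend on the schedule, and show that the exact answer becomes $p(p+3)/2$. In both settings, allowing one atom fewer can multiply the asymptotic error by an arbitrarily large factor, already for data supported on two points of the real line. This effect is caused by heteroscedastic gradient noise. For well-specified models in which the ratio of noise to curvature varies by at most a factor $\kappa$, the number of atoms needed to come within a factor $1+\varepsilon$ of the optimum is $\Theta(\min\{p^2,\kappa p/\varepsilon\})$. Finally, non-atomic optimizers can exist, but for a generic noise operator the optimizer is unique and atomic.

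## 1 Introduction

A diffusion model is trained by drawing a noise level, corrupting a data point, and taking a gradient step on the denoising error. The distribution of the noise level is usually tuned by hand. Ambrogioni et al. [1] turned its choice into an optimization problem: minimize the ELBO-weighted asymptotic error of averaged stochastic gradient descent (SGD). Their main result, Proposition 6.2 of [1], states that some optimal schedule has at most $p(p+1)+1$ atoms, where $p$ is the number of parameters.

That result has no matching lower bound, and it assumes that the network represents the Bayes denoiser exactly. Its authors leave two questions about it open. Does atomicity survive in the self-consistent setting, where the schedule also determines the trained features? And is sparsity of the optimizers guaranteed, or only typical? In this paper we determine the sharp bound and answer both questions.

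### 1.1 Contributions

The work is entirely theoretical. All lower bounds are attained by actual diffusion models, in which the curvature, the gradient noise and the ELBO weighting come from a single denoiser.

**Exact optimality: the sharp count.** Under the hypotheses of [1], $p(p+1)/2$ atoms suffice. With one atom fewer, no approximation factor can be guaranteed (Theorem 5.3).

**Self-consistent regime: $p$ more atoms.** Every nondegenerate training equilibrium of a smooth network can be maintained by $p(p+3)/2$ atoms without increasing its weighted asymptotic variance (Proposition 5.1). This needs no well-specification, frozen features or convexity. The count is sharp in the same strong sense (Theorem 5.3).

**Approximate optimality: the full trade-off.** For well-specified models with heteroscedasticity at most $\kappa$, the worst-case relative loss from using $r$ atoms is of order $\kappa p/r$, for $r$ between constant multiples of $p$ and $p^2$ (Theorem 6.2). For fixed $\kappa$ and fixed accuracy, linearly many atoms suffice.

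**Typical optimizers.** Atomicity of all optimizers can fail, but it holds on a dense $G_\delta$ set of noise operators (Proposition 7.1).

## 2 Related Work

Training schedules have been derived from the ELBO [2], from empirical tuning [3], and from the conditional entropy rate [4]. Zhang et al. [5] study the heteroscedasticity of denoising targets and its consequences for loss weighting. A second relevant literature is optimal experimental design. When gradient noise is a fixed multiple of curvature, the objective of [1] is a classical linear design criterion. For such criteria the bound $p(p+1)/2$ is well known [6, §8.3], as is the principle that each linear constraint costs one more support point [7]. In the same classical case, Nikolov et al. [8] show that $p+p/\varepsilon$ rank-one measurements give a $(1+\varepsilon)$-approximation, and they use graphs to prove lower bounds for a related criterion. These results concern monotone functions of one information matrix. Our objective is a sandwich of two matrices, a form also considered by Pronzato and Pázman [9], and it is in general neither convex in the schedule nor monotone in the curvature. We borrow three tools: basic solutions of linear programs, spectral sparsification [10, 11], and Mazur's differentiability theorem [12], which is a standard route to generic uniqueness. The closest work is [1], from which we take the problem and the moment-space viewpoint. We know of no earlier improvement of its bound for this objective.

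## 3 Diffusion models and denoising losses

Let $x_0\sim\phi$ and $x_t=x_0+\sigma(t)z$ with $z\sim\mathcal N(0,I)$. Time ranges over $\mathcal T=[t_0,T]$, on which $\sigma$ is $C^1$ and $\sigma,\dot\sigma>0$. The ELBO weight is $\omega=\dot\sigma/\sigma^3$, written $\dot{\mathrm{SNR}}$ in [1]. We exclude $\sigma=0$ because $\omega$ is not integrable there. Write
$$f_t(x_t)=\mathbb E[x_0\mid x_t],\qquad \Sigma_t(x_t)=\operatorname{Var}(x_0\mid x_t).$$

For a denoiser $s_\theta$ with $\theta\in\mathbb R^p$, let $\ell=\frac12\|s_\theta(x_t,t)-x_0\|^2$ and $L_t(\theta)=\mathbb E[\ell]$. Define
$$g_t(\theta)=\nabla L_t(\theta)=\mathbb E[\nabla\ell],\qquad A_t(\theta)=\nabla^2L_t(\theta),\qquad B_t(\theta)=\mathbb E[\nabla\ell\,\nabla\ell^\top].$$
We assume throughout that these quantities and $L_t(\theta)$ exist and are jointly continuous in $(t,\theta)$. Up to a constant, the ELBO loss is
$$\mathcal E(\theta)=2\int_{\mathcal T}\omega(t)L_t(\theta)\,dt.$$

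Our examples are **two-point models**. Their data law is $\phi=\frac12(\delta_{-1}+\delta_1)$ on $\mathbb R$. Their denoiser is affine,
$$s_\theta(x,t)=s_0(x,t)+J_t(x)\theta,$$
with $s_0$ and $J$ bounded, continuous, and smooth in $x$. The losses of such a model are exactly quadratic.

## 4 Asymptotic error and self-consistent allocation

### 4.1 Equilibria of SGD

A schedule is a probability measure $\mu$ on $\mathcal T$. We call $(\mu,\theta)$ an **equilibrium** if
$$\int g_t(\theta)\,d\mu=0\qquad\text{and}\qquad H:=\int A_t(\theta)\,d\mu\succ0.$$
Then $\theta$ is a strict local minimizer of the training loss $\int L_t\,d\mu$. It is a global minimizer if that loss is convex or satisfies a Polyak–Łojasiewicz inequality.

The gradient noise at an equilibrium has covariance $\Gamma=\int B_t(\theta)\,d\mu$. When SGD converges to $\theta$ under the conditions of Polyak and Juditsky [13], its average $\bar\theta_K$ after $K$ steps satisfies
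$$\sqrt K(\bar\theta_K-\theta)\Rightarrow\mathcal N\big(0,V(\mu,\theta)\big),\qquad V(\mu,\theta)=H^{-1}\Gamma H^{-1}.$$

### 4.2 The allocation problem

**Assumption A.** The ELBO loss has a unique minimizer $\theta^\star$, and $A_t(\theta^\star)\succ0$ for every $t\in\mathcal T$.

A *model* means a data law and a denoiser satisfying Assumption A. Operators written without an argument are evaluated at $\theta^\star$.

The figure of merit is the limit of $K\,\mathbb E[\mathcal E(\bar\theta_K)-\mathcal E(\theta^\star)]$. If a schedule drives SGD to a parameter other than $\theta^\star$, this limit is infinite by Fatou's lemma. The relevant schedules are therefore the **admissible** ones,
$$\mathcal M=\Big\{\mu:\int g_t\,d\mu=0\Big\}.$$
This set contains the normalization of $\omega(t)\,dt$.

Put $\bar A=\int\omega(t)A_t\,dt$, so that $\nabla\mathcal E(\theta^\star)=0$ and $\nabla^2\mathcal E(\theta^\star)=2\bar A$. Under the usual moment conditions, a second-order expansion identifies the limit for $\mu\in\mathcal M$ as
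$$\mathcal J(\mu)=\operatorname{Tr}\big(\bar A\,H[\mu]^{-1}\Gamma[\mu]H[\mu]^{-1}\big),\qquad H[\mu]=\int A_t\,d\mu,\quad\Gamma[\mu]=\int B_t\,d\mu.\tag{1}$$
As in [1], we take (1) as the objective, and our theorems are statements about this functional. Define
$$\mathcal J_*=\inf_{\mu\in\mathcal M}\mathcal J(\mu),\qquad \mathcal J_r=\inf\{\mathcal J(\mu):\mu\in\mathcal M,\ |\operatorname{supp}\mu|\le r\},$$
with $\inf\emptyset=\infty$.

The model is **well specified** if $s_{\theta^\star}(\cdot,t)=f_t$ for all $t$. In that case, with $J_t$ the parameter Jacobian at $\theta^\star$,
$$g_t=0,\qquad A_t=\mathbb E[J_t^\top J_t],\qquad B_t=\mathbb E[J_t^\top\Sigma_tJ_t].$$
Every schedule is then admissible, and (1) is exactly the problem of [1].

## 5 Optimal scheduling with the fewest atoms

**Reduction of the support.** The proof in [1] preserves $H$, $\Gamma$ and the total mass. We will preserve only $H$, up to scale, and the equilibrium condition. With these fixed, the objective is a product of two linear functions of the weights, which one linear program controls. The next proposition does not use Assumption A, and the individual matrices $A_t(\theta)$ may be indefinite.

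**Proposition 5.1 (Atomic reduction of any equilibrium).** *Let $(\mu,\theta)$ be an equilibrium and let $C\succeq0$. There is an equilibrium $(\mu',\theta)$ such that*
$$\operatorname{Tr}\big(CV(\mu',\theta)\big)\le\operatorname{Tr}\big(CV(\mu,\theta)\big)$$
*and*
$$|\operatorname{supp}\mu'|\le\dim\operatorname{span}\{(A_t(\theta),g_t(\theta)):t\in\mathcal T\}\le\frac{p(p+3)}2.$$

*Proof.* In this proof all operators are evaluated at $\theta$. Let
$$H=\int A_t\,d\mu,\qquad b_t=\operatorname{Tr}(CH^{-1}B_tH^{-1})\ge0,\qquad \beta=\int b_t\,d\mu=\operatorname{Tr}\big(CV(\mu,\theta)\big).$$
The continuous curve $t\mapsto(A_t,g_t,b_t)$ has a compact convex hull, which contains its $\mu$-average $(H,0,\beta)$. Hence this average is a convex combination of the values at finitely many times $t_1,\dots,t_n$.

Consider the linear program
$$\text{minimize }\sum_i\nu_i(\beta+b_{t_i})\quad\text{subject to}\quad\sum_i\nu_i(A_{t_i},g_{t_i})=(H,0),\quad\nu\ge0.$$
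The convex combination above is feasible and has value $2\beta$. The objective is nonnegative, so there is an optimal basic solution $\nu$. The vectors $(A_{t_i},g_{t_i})$ with $\nu_i>0$ are then linearly independent, which gives the support bound.

Let $m=\sum_i\nu_i$ and $b=\sum_i\nu_ib_{t_i}$. We have $m>0$ because $H\ne0$, and $\beta m+b\le2\beta$ by optimality. The schedule $\mu'=m^{-1}\sum_i\nu_i\delta_{t_i}$ has mean gradient zero and curvature $H/m\succ0$. Finally,
$$\operatorname{Tr}\big(CV(\mu',\theta)\big)=mb\le\beta\,m(2-m)\le\beta.\qquad\blacksquare$$

The reduction leaves $\theta$, and hence all the features, unchanged. It therefore applies to joint optimization of the schedule and the features. Take any criterion $\Psi\big(\theta,\operatorname{Tr}(C(\theta)V(\mu,\theta))\big)$ with $C(\theta)\succeq0$ and $\Psi$ nondecreasing in its second argument. Restricting the equilibria to $p(p+3)/2$ atoms changes neither its infimum nor whether the infimum is attained.

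**Finite instances.** For lower bounds it is convenient to work with finitely many matrices. An *instance* consists of a matrix $C\succ0$ and triples $(A_i,B_i,g_i)$, $1\le i\le n$, with $A_i,B_i\succ0$ and $0\in\operatorname{conv}\{g_i\}$. For nonzero $w\in\mathbb R_+^n$, put
$$H_w=\sum_iw_iA_i,\qquad\Gamma_w=\sum_iw_iB_i,\qquad F(w)=\operatorname{Tr}(CH_w^{-1}\Gamma_wH_w^{-1}).$$
Let $F_*$ be the minimum of $F$ over probability vectors with $\sum_iw_ig_i=0$. Let $F_r$ be the minimum over those that also have at most $r$ nonzero entries, or $\infty$ if there are none.

In a diffusion model the operators must form a continuous curve, and that curve determines $\bar A$. The following lemma, proved in Appendix A, shows that these restrictions do not reduce the gaps.

**Lemma 5.2 (Transfer).** *If an instance satisfies $F_r>\Lambda F_*$ for some $\Lambda\ge1$, then some two-point model satisfies $\mathcal J_r>\Lambda\mathcal J_*>0$.*

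*If moreover all $g_i=0$ and $aA_i\preceq B_i\preceq\kappa aA_i$ for some $a>0$, the model can be chosen well specified, with $a'A_t\preceq B_t\preceq\kappa a'A_t$ for some $a'>0$ and all $t$.*

**Theorem 5.3 (Sharp number of atoms).** *Let $N=p(p+1)/2$ for the class of well-specified models, and $N=p(p+3)/2$ for the class of all models.*

1. *Every model in the class has an optimal schedule with at most $N$ atoms.*
2. *For every $p\ge2$ and $\Lambda\ge1$, the class contains a two-point model with $\mathcal J_{N-1}>\Lambda\mathcal J_*>0$.*

*Proof.* The set $\mathcal M$ is nonempty and weakly compact. The matrices $A_t$ are uniformly positive definite, so $\mathcal J$ is weakly continuous and attains its minimum. Apply Proposition 5.1 to a minimizer, with $\theta=\theta^\star$ and $C=\bar A$. In the well-specified case $g_t=0$, so the span has dimension at most $p(p+1)/2$. This proves part 1. For part 2 we construct an instance.

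**Step 1 – Construction.** Let $\mathcal Z$ be the space of pairs $(Z,z)$ in which $Z$ is a symmetric $p\times p$ matrix with zero diagonal. We require $z=0$ in the well-specified case and allow any $z\in\mathbb R^p$ otherwise. In both cases $m:=\dim\mathcal Z=N-p$.

Take a basis of $\mathcal Z$, append the negative of its sum, and scale all these vectors by a common factor. This gives $(Z_k,z_k)$, $0\le k\le m$, with $\|Z_k\|\le\frac12$ and
$$\sum_kw_k(Z_k,z_k)=0\iff w_0=\dots=w_m.\tag{2}$$

Fix $\delta>0$ with $\frac12\delta^{-2}>\Lambda p^3$. The instance has two groups of points:
$$(A,g)=\big(e_1e_1^\top+\delta(I+Z_k),\ z_k\big),\qquad0\le k\le m,$$
$$(A,g)=\big(e_ie_i^\top+\delta I,\ 0\big),\qquad2\le i\le p.$$
There are $m+p=N$ points in total. For a parameter $R>1$, all of them have $B=\operatorname{diag}(R^{-1},\dots,R^{-p})$, and we set $C=\operatorname{diag}(R,\dots,R^p)$. For a probability vector $w$,
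$$F(w)=\sum_{i,j}R^{\,i-j}\big((H_w^{-1})_{ij}\big)^2.\tag{3}$$

**Step 2 – All $N$ points.** Give weight $1/(p(m+1))$ to each point of the first group and $1/p$ to each point of the second. The gradient constraint holds, and $H_w=(1/p+\delta)I$. Hence $F_*\le p^3$ for every $R$.

**Step 3 – One point missing.** Suppose that $F_{N-1}\le\frac12\delta^{-2}$ along a sequence $R\to\infty$. A subsequence of the minimizers converges to a probability vector $w$ that has a zero entry and satisfies the gradient constraint.

The map $w\mapsto H_w^{-1}$ is continuous on the simplex and does not depend on $R$. So (3) forces every entry of $H_w^{-1}$ below the diagonal to vanish. By symmetry $H_w$ is diagonal, and (3) also gives
$$\sum_i\big((H_w)_{ii}\big)^{-2}\le\tfrac12\delta^{-2}.\tag{4}$$

Diagonality and the gradient constraint together say that $\sum_kw_k(Z_k,z_k)=0$. By (2), the weights in the first group are equal. Since $w$ has a zero entry, either the whole first group or some point of the second group has weight zero. In both cases $(H_w)_{ii}=\delta$ for some $i$, contradicting (4).

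Thus $F_{N-1}>\frac12\delta^{-2}>\Lambda F_*$ for large $R$, and Lemma 5.2 finishes the proof. $\blacksquare$

## 6 From exact to approximate schedules: the role of heteroscedasticity

In the construction above, the directions that matter least to the ELBO carry the most gradient noise. Any uncancelled off-diagonal curvature passes that noise into the important directions. We now quantify this mechanism.

All models in this section are well specified. A model has **heteroscedasticity at most $\kappa$** if, for some $a>0$,
$$aA_t\preceq B_t\preceq\kappa aA_t\qquad\text{for all }t.\tag{5}$$
This holds, for example, when all eigenvalues of all $\Sigma_t(x)$ lie in $[a,\kappa a]$. We use the following result of de Carli Silva, Harvey and Sato.

**Theorem 6.1 ([11, Theorem 3]).** *There is an absolute constant $C_0$ with the following property. Let $M_1,\dots,M_n$ be positive semidefinite $q\times q$ matrices with sum $M$, and let $\delta\in(0,1)$. Then some $y\in\mathbb R_+^n$ with at most $C_0q/\delta^2$ nonzero entries satisfies $M\preceq\sum_iy_iM_i\preceq(1+\delta)M$.*

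**Theorem 6.2 (Cost of a limited support).** *Let $\kappa\ge1$.*

1. *If $r\ge12C_0p$, every model with heteroscedasticity at most $\kappa$ satisfies*
$$\mathcal J_r\le\big(1+264\,C_0\,\kappa p/r\big)\mathcal J_*.$$
2. *If $p\le r\le p^2/18$, some two-point model with heteroscedasticity at most $\kappa$ satisfies*
$$\mathcal J_r>\big(1+10^{-6}\kappa p/r\big)\mathcal J_*.$$

### 6.1 Sparsifying an optimal schedule

Keeping $r$ atoms perturbs the operators by a relative amount of order $\sqrt{p/r}$. At an optimum, this perturbation affects the objective only to second order.

*Proof of Theorem 6.2, part 1.* Let $\mu=\sum_iw_i\delta_{t_i}$ be an atomic optimizer with all $w_i>0$, and write $\Gamma=\Gamma[\mu]$. Both (1) and (5) are invariant under linear changes of the parameter, so we may assume $H[\mu]=I$. Then
$$aI\preceq\Gamma\preceq\kappa aI,\qquad\mathcal J_*\ge a\operatorname{Tr}\bar A.\tag{6}$$

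Set $\delta=\sqrt{3C_0p/r}\le\frac12$. Apply Theorem 6.1 to the block matrices $w_i\operatorname{diag}(A_{t_i},B_{t_i},1)$, which have size $2p+1\le3p$. The last block gives $1\le\sum_iy_iw_i\le1+\delta$. Normalizing the weights $y_iw_i$ therefore gives a schedule $\mu'$ with at most $r$ atoms. The differences $E=H[\mu']-I$ and $D=\Gamma[\mu']-\Gamma$ satisfy
$$-\delta I\preceq E\preceq\delta I,\qquad-\delta\Gamma\preceq D\preceq\delta\Gamma.$$

Let $h(u)=\mathcal J(\mu+u(\mu'-\mu))$. The support of $\mu'$ lies in the finite support of $\mu$, so the argument is a probability measure for small negative $u$ as well. Optimality of $\mu$ gives $h'(0)=0$.

Write $h(u)=\operatorname{Tr}(\bar AXGX)$ with $X=(I+uE)^{-1}$ and $G=\Gamma+uD$. For $u\in[0,1]$, in operator norm,
$$\|X\|\le2,\quad\|X'\|\le4\delta,\quad\|X''\|\le16\delta^2,\quad\|G\|\le\tfrac32\kappa a,\quad\|G'\|\le\delta\kappa a.$$
Since $G''=0$,
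$$\|(XGX)''\|\le2\|X''\|\|G\|\|X\|+2\|X'\|^2\|G\|+4\|X'\|\|G'\|\|X\|\le176\,\delta^2\kappa a.$$
By (6), $|h''|\le176\,\kappa\delta^2\mathcal J_*$ on $[0,1]$. Taylor's theorem gives $\mathcal J(\mu')=h(1)\le(1+88\kappa\delta^2)\mathcal J_*$, as claimed. $\blacksquare$

### 6.2 A matching construction from bipartite graphs

*Proof of Theorem 6.2, part 2.*

**Step 1 – Construction.** Put $n=\lfloor p/2\rfloor\ge p/3$ and $\Delta=\lceil2r/n\rceil$. Since $n\le r\le n^2/2$,
$$\Delta\le n,\qquad r\le n\Delta/2,\qquad\Delta\le3r/n.$$
Split the coordinates into sets $U_1,U_2$ of size $n$, with one spare coordinate if $p$ is odd. Take a simple $\Delta$-regular bipartite graph between $U_1$ and $U_2$, and let $G$ be its $p\times p$ adjacency matrix.

The instance has one point for each edge $ij$, where $i\in U_1$ and $j\in U_2$. Define
$$D^{ij}=I+n(e_ie_i^\top+e_je_j^\top),\qquad Z^{ij}=n(e_ie_j^\top+e_je_i^\top)-G/\Delta,$$
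except that the spare diagonal entry of $D^{ij}$, if there is one, is set to $2$. Then $\operatorname{Tr}D^{ij}=2p$. Since $\|G\|\le\Delta$, we also have $\pm Z^{ij}\preceq D^{ij}$. Set $g^{ij}=0$ and
$$A^{ij}=D^{ij}+\tfrac13Z^{ij},\qquad\text{so that}\qquad\tfrac23D^{ij}\preceq A^{ij}\preceq\tfrac43D^{ij}.$$

The remaining matrices depend on $\kappa$.

- If $\kappa\ge2$, put $k=\kappa/2$. Let $S$ be diagonal, equal to $k$ on $U_2$ and to $1$ elsewhere. Set $B^{ij}=SD^{ij}$ and $C=S^{-1}$. Then $\frac34A^{ij}\preceq B^{ij}\preceq\frac34\kappa A^{ij}$.
- If $\kappa<2$, put $k=1$, $B^{ij}=A^{ij}$ and $C=I$.

In both cases the instance satisfies (5), and $k\ge\kappa/2$.

For a probability vector $w$, let $D=\operatorname{diag}(d_1,\dots,d_p)$ and $Z$ be the $w$-averages of the $D^{ij}$ and the $Z^{ij}$. Uniform weights give $D=2I$ and $Z=0$, so $F_*\le p/2$.

**Step 2 – A lower bound for all weights.** Let $M=\frac13D^{-1/2}ZD^{-1/2}$ and $X=(I+M)^{-1}$. Then $\|M\|\le\frac13$ and $H_w^{-1}=D^{-1/2}XD^{-1/2}$.

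The nonzero entries of $M$ all lie between $U_1$ and $U_2$. Hence $Y=(I-M^2)^{-1}$ is block diagonal. Moreover $Y\succeq I+M^2$ and $X=Y-YM$. It follows that
$$X_{ii}=Y_{ii}\ge1+\|Me_i\|^2\quad\text{for all }i,\qquad\sum_{j\in U_2}X_{ij}^2=\|YMe_i\|^2\ge\|Me_i\|^2\quad\text{for }i\in U_1.$$

In the two cases the objective is, respectively,
$$F(w)=\sum_{i,j=1}^p\frac{S_{jj}}{S_{ii}\,d_i}X_{ij}^2\qquad\text{and}\qquad F(w)=\sum_{i=1}^p\frac{X_{ii}}{d_i}.$$
Since $\sum_id_i=2p$, we have $\sum_i1/d_i\ge p/2$. In both cases, therefore,
$$F(w)\ge\sum_i\frac1{d_i}+k\sum_{i\in U_1}\frac{\|Me_i\|^2}{d_i}\ge\frac p2+\frac k9\sum_{\text{edges }ij}\frac{Z_{ij}^2}{d_i^2d_j}.\tag{7}$$

**Step 3 – Counting unused edges.** On each of $U_1$ and $U_2$, the nonnegative numbers $d_i-1$ sum to $n$. So at most $n/8$ vertices on each side have $d_i>9$, and these vertices meet at most $n\Delta/4$ edges in total.

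Suppose that $w$ uses at most $r\le n\Delta/2$ of the $n\Delta$ edges. Then at least $n\Delta/4$ edges are unused and have $d_i,d_j\le9$. On each of them $Z_{ij}=-1/\Delta$. By (7),
$$F_r\ge\frac p2+\frac{kn}{4\cdot9^4\Delta}\ge\frac p2\Big(1+\frac{\kappa p}{12\cdot9^5\,r}\Big).$$
Since $12\cdot9^5<10^6$, Lemma 5.2 gives the result. $\blacksquare$

### 6.3 The number of atoms at a given accuracy

**Corollary 6.3.** *Let $p\ge2$, $\kappa\ge1$ and $0<\varepsilon\le\kappa$. Let $r(p,\kappa,\varepsilon)$ be the least $r$ such that $\mathcal J_r\le(1+\varepsilon)\mathcal J_*$ for every well-specified model with $p$ parameters and heteroscedasticity at most $\kappa$. Then, with absolute constants,*
$$r(p,\kappa,\varepsilon)=\Theta\big(\min\{p^2,\ \kappa p/\varepsilon\}\big).$$

*Proof.* The upper bound follows from the first parts of Theorems 5.3 and 6.2.

For the lower bound, consider the instance $A_i=B_i=e_ie_i^\top+\delta I$, $g_i=0$ for $1\le i\le p$, with $C=I$. It has $F_*\le p^2$ and $F_{p-1}\ge1/\delta$. Taking $\delta$ small and applying Lemma 5.2 shows that $r:=r(p,\kappa,\varepsilon)\ge p$. Now either $r>p^2/18$, or the second part of Theorem 6.2 gives $r\ge10^{-6}\kappa p/\varepsilon$. $\blacksquare$

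## 7 Atomicity of all optimizers

Theorem 5.3 produces one atomic optimizer. We now ask whether all optimizers must be atomic.

**Proposition 7.1 (Atomicity is typical but not guaranteed).**

1. *For every $p$, there is a well-specified two-point model in which every schedule is optimal.*
2. *Fix the curves $A_t,g_t$ of a model and an integer $k\ge0$. Among the positive definite $C^k$ curves $t\mapsto B_t$, there is a dense $G_\delta$ set on which (1) has exactly one minimizer in $\mathcal M$. This minimizer has at most $N$ atoms, with $N$ as in Theorem 5.3.*

*Proof.* For part 1, apply Lemma A.1 with $A_t=B_t=I$ and $g_t=0$. The resulting objective is constant.

For part 2, let $\mathcal B$ be the separable Banach space of symmetric-matrix-valued $C^k$ functions on $\mathcal T$. With $W[\mu]=H[\mu]^{-1}\bar AH[\mu]^{-1}\succ0$, the objective is
$$\mathcal J^B(\mu)=\int\operatorname{Tr}(W[\mu]B_t)\,d\mu(t).$$
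This is a linear functional of $B\in\mathcal B$, with norm bounded uniformly in $\mu$. Hence $v(B)=\min_{\mu\in\mathcal M}\mathcal J^B(\mu)$ is concave and Lipschitz.

Mazur's theorem states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set [12, Theorem 1.20]. Let $B$ be such a point for $-v$, and let $\mu$ be any minimizer for $B$. For all $E\in\mathcal B$ and $u\in\mathbb R$,
$$v(B+uE)\le v(B)+u\,\mathcal J^E(\mu).$$
Using both signs of $u$ gives $v'(B)E=\mathcal J^E(\mu)$.

Take $E_t=t^jI$. Then $\operatorname{Tr}W[\mu]\int t^j\,d\mu$ has the same value for all minimizers, for each $j\ge0$. The case $j=0$ shows that they share the positive factor $\operatorname{Tr}W[\mu]$. They therefore have the same moments, and since $\mathcal T$ is compact they coincide.

The positive definite curves form an open subset of $\mathcal B$, so we may restrict the dense $G_\delta$ set to it. The proof of part 1 of Theorem 5.3 uses only the operator curves. It supplies a minimizer with at most $N$ atoms, which must be the unique one. $\blacksquare$

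## 8 Discussion

The worst-case size of an optimal schedule is the number of free entries of the curvature matrix, plus $p$ when the schedule must also hold a misspecified model at the ELBO minimizer. The gradient noise does not enter this count. It determines how much is lost by using fewer atoms: a relative amount of order $\kappa p/r$ in the range of Theorem 6.2, and an unbounded amount when $\kappa$ is unrestricted.

**Limitations.** The results concern the asymptotic error near an equilibrium. For a nonconvex network, Proposition 5.1 preserves a strict local minimizer, but it does not guarantee that SGD reaches that minimizer from a given initialization. The lower bounds use designed features that vary rapidly in time, so they do not predict the number of atoms for a particular architecture. Genericity in Proposition 7.1 refers to the noise operator, and does not cover perturbations confined to a fixed architecture.

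**Open problems.** Theorem 6.2 is proved only for well-specified models. An extension would need a sparsification that also keeps the $p$ equilibrium constraints exactly. It would also be useful to identify conditions on practical time embeddings that explain the very small supports observed in [1].

## References

[1] L. Ambrogioni, G. Franzese, A. Foresti, G. Raya, B. Nguyen, G. Batzolis, Y. Takida, N. Murata, C.-H. Lai, Y. Mitsufuji. From atoms to entropy: Optimal noise allocation for diffusion training in the convex regime. arXiv:2607.20540, 2026.

[2] D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. *NeurIPS*, 2021.

[3] T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

[4] G. Raya et al. Noise scheduling as information-guided allocation in diffusion training. arXiv:2602.18647, 2026.

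[5] J. Zhang, R. Newbury, X. Zhang, T. Tran, D. Kulic, M. Burke. Heteroscedasticity of denoising score matching with generalised smooth noise. arXiv:2508.01597, 2025.

[6] F. Pukelsheim. *Optimal Design of Experiments*. Wiley, 1993.

[7] D. Cook, V. Fedorov. Constrained optimization of experimental design. *Statistics* 26, 1995.

[8] A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019. arXiv:1802.08318.

[9] L. Pronzato, A. Pázman. *Design of Experiments in Nonlinear Models*. Springer, 2013.

[10] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.

[11] M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms* 12, 2016. Theorem numbering follows arXiv:1107.0088.

[12] R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Springer, 1993.

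[13] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 1992.

## Appendix A. Realizing Finite Instances as Diffusion Models

This appendix proves Lemma 5.2. We first realize an operator curve by a denoiser, and then embed a finite instance in a curve.

### A.1 From operator curves to denoisers

**Lemma A.1.** *Let $A_t,B_t\succ0$ and $g_t\in\mathbb R^p$ be continuous on $\mathcal T$, with $\int\omega(t)g_t\,dt=0$. There are $\lambda>0$ and a continuous curve $R_t\succeq0$ such that, for every $\eta>0$, some two-point model has $\theta^\star=0$ and operators*
$$(A_t,\ \lambda B_t+\eta^2R_t,\ \eta g_t).$$
*If $g\equiv0$, this model is well specified and $R\equiv0$.*

*Proof.* For two-point data,
$$f_t(x)=\tanh\big(x/\sigma^2(t)\big),\qquad\Sigma_t(x)=\operatorname{sech}^2\big(x/\sigma^2(t)\big).$$
By compactness, choose $\lambda>0$ and $\alpha\in(0,\frac12)$ with $\alpha A_t\prec\lambda B_t\prec\frac12A_t$ for all $t$.

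Uniformly in $t$, we have $\Sigma_t(x)<\alpha$ for large $|x|$ and $\Sigma_t(x)>\frac12$ for small $|x|$. Choose $4p$ nonzero smooth functions with pairwise disjoint compact supports: $\xi_1,\dots,\xi_{2p}$ in the first region and $\zeta_1,\dots,\zeta_{2p}$ in the second. Let $\xi_{l,t}$ and $\zeta_{l,t}$ be their normalizations in $L^2$ of the law of $x_t$, which has a positive density.

For each $l$ and $t$, there is a unique $\rho_l(t)\in(0,1)$ such that
$$\psi_{l,t}=\sqrt{1-\rho_l(t)}\,\xi_{l,t}+\sqrt{\rho_l(t)}\,\zeta_{l,t}$$
has $\mathbb E[\Sigma_t\psi_{l,t}^2]=\alpha$ when $l\le p$, and $\mathbb E[\Sigma_t\psi_{l,t}^2]=\frac12$ when $l>p$. Indeed, this expectation is affine in $\rho_l(t)$, is below $\alpha$ at $0$, and is above $\frac12$ at $1$. The solution is continuous in $t$.

Collect the first $p$ functions in a column vector $u_t$ and the others in $v_t$. Disjointness of the supports gives $u_tv_t^\top=0$ and
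$$\mathbb E[u_tu_t^\top]=\mathbb E[v_tv_t^\top]=I,\qquad\mathbb E[\Sigma_tu_tu_t^\top]=\alpha I,\qquad\mathbb E[\Sigma_tv_tv_t^\top]=\tfrac12I.$$
Define
$$P_t=\frac{\frac12A_t-\lambda B_t}{\frac12-\alpha}\succ0,\qquad Q_t=\frac{\lambda B_t-\alpha A_t}{\frac12-\alpha}\succ0,\qquad J_t^\top=P_t^{1/2}u_t+Q_t^{1/2}v_t.$$
Then
$$\mathbb E[J_t^\top J_t]=P_t+Q_t=A_t,\qquad\mathbb E[\Sigma_tJ_t^\top J_t]=\alpha P_t+\tfrac12Q_t=\lambda B_t.$$

Now take
$$s_\theta(x,t)=f_t(x)+J_t(x)\big(\theta+\eta A_t^{-1}g_t\big).$$
Its loss $L_t$ is quadratic, with Hessian $A_t$ and with gradient $\eta g_t$ at zero. Hence $\mathcal E$ has the unique minimizer $\theta^\star=0$. The residual $x_0-f_t(x_t)$ is conditionally centered, so the second moment of the sample gradient at zero is $\lambda B_t+\eta^2R_t$, where
$$R_t=\mathbb E\big[(J_tA_t^{-1}g_t)^2J_t^\top J_t\big].$$
If $g\equiv0$, then $R\equiv0$ and $s_0(\cdot,t)=f_t$. $\blacksquare$

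### A.2 Proof of the transfer lemma

Write $c_i=(A_i,B_i,g_i)$ for $1\le i\le n$. Choose $a>0$ and $\kappa\ge1$ with $aA_i\preceq B_i\preceq\kappa aA_i$, using the given values when they are specified. Put $c_0=(C,aC,0)$ and $\Omega=\int\omega(t)\,dt$.

**Step 1 – A curve through the instance.** For small $s>0$, define a continuous piecewise linear curve $c^s(t)=(A_t,B_t,g_t)$ as follows. It equals $sc_0$ on $[t_0,T-s^2]$. During the remaining time it visits, in order,
$$sc_1,\ c_1,\ sc_1,\ sc_2,\ c_2,\ sc_2,\ \dots,\ sc_n,\ c_n.$$
The inequalities $aA_t\preceq B_t\preceq\kappa aA_t$ and $A_t\succ0$ hold along the whole curve. Also,
$$\int\omega(t)c^s(t)\,dt=s\Omega c_0+O(s^2).$$
In particular, $\bar A/(s\Omega)\to C$ as $s\to0$, and $\gamma:=\int\omega(t)g_t\,dt=O(s^2)$.

Fix a continuous function $\chi$ supported in the first half of $\mathcal T$, with $\int\omega\chi\,dt=1$. Replace $g_t$ by $g_t-\chi(t)\gamma$. Now $\int\omega(t)g_t\,dt=0$, and the curve still passes through $c_1,\dots,c_n$. If all $g_i$ vanish, then $g_t\equiv0$. Uniformly in $t$,
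$$c^s(t)=uc_i+O(s)\quad\text{for some }i\ge1\text{ and }u\in[0,1].\tag{8}$$
Let $\mathcal J^s$ denote the objective (1) of this curve.

**Step 2 – Comparison of the optima.** Every feasible weight vector of the instance is an admissible schedule on the curve. Hence
$$\limsup_{s\to0}\frac{\mathcal J^s_*}{s\Omega}\le F_*.$$

Conversely, let $\mu_s$ be admissible schedules with at most $r$ atoms. Suppose that $\mathcal J^s(\mu_s)/(s\Omega)\to L<\infty$ along a sequence $s\to0$. By (8),
$$\int c^s\,d\mu_s=\sum_{i=1}^nw_i^sc_i+O(s),$$
where $w^s\ge0$ has total mass at most $1$ and at most $r$ nonzero entries. Pass to a subsequence with $w^s\to w$. The limit has the same two properties and satisfies $\sum_iw_ig_i=0$.

Since $B_t\succeq aA_t$, we have $\mathcal J^s(\mu_s)\ge a\operatorname{Tr}(\bar AH[\mu_s]^{-1})$. If $w=0$, then $H[\mu_s]\to0$, which would force $L=\infty$. So $m=\sum_iw_i$ lies in $(0,1]$, and
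$$L=F(w)=\frac{F(w/m)}m\ge F_r.$$
This proves $\liminf_{s\to0}\mathcal J_r^s/(s\Omega)\ge F_r$. We may therefore fix $s$ with $\mathcal J_r^s>\Lambda\mathcal J_*^s$. Here $\mathcal J_*^s>0$, because the objective is continuous and positive on a compact set.

**Step 3 – Realization.** Apply Lemma A.1 to this curve. The admissible set of the resulting model does not depend on $\eta>0$. As $\eta\to0$, its objective converges to $\lambda\mathcal J^s$ uniformly over schedules. For small $\eta$ it therefore satisfies $\mathcal J_r>\Lambda\mathcal J_*>0$. If all $g_i=0$, the model is well specified and has operators $(A_t,\lambda B_t)$, so the required matrix inequalities hold with $a'=\lambda a$. $\blacksquare$
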